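\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\txi}{\tilde\xi}
\newcommand{\VaR}{\mathrm{VaR}}

\title{Near-Optimal Uncertainty Sets for Bayesian Distributionally Robust Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Ma and Ji turn a Bayesian credible region into an uncertainty set whose robust constraint implies a chance constraint with high posterior probability. Their theorem needs a linear upper bound on the Value at Risk, and it does not say how conservative the set is. We remove this hypothesis and prove a converse. Our sets are CVaR sets of trimmed distributions. They give the same guarantee for every model and for any number $J$ of joint constraints. Conversely, if a convex set $U\subset\R^d$ gives the guarantee at level $\epsilon/L$, where $L=4(1+1/\gamma)(2+\ln d)$ and $0<\gamma\le1$, then one of our sets at level $\epsilon$ lies in $U+\gamma(U-U)$. The factor $L$ does not depend on $J$, on the sample size or on the model. Its order cannot be improved for $\gamma\ge d^{-1/2}$, even by arbitrary scenario-wise scaling of CVaR. For discrete reference distributions, a sorting rule computes a set of nearly minimal total width. When only the marginals are modelled and the constraint is monotone, one scenario per parameter suffices, no enlargement is needed, and the sharp dimension-free factor is $2$. In particular, the convolution bound on the worst-case Value at Risk of a sum is tight within a factor $2$ in the risk level for all marginals.
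\end{abstract}

\section{Introduction}

In robust optimization (RO), a constraint $g(\txi,x)\le0$ with a random parameter $\txi\in\R^d$ is replaced by
\begin{equation}\label{ro}
g(\xi,x)\le0\qquad\forall\xi\in\Xi .
\end{equation}
The uncertainty set $\Xi$ has to meet two demands. It should be large enough for (\ref{ro}) to keep the violation probability below a level $\epsilon$, and small enough not to exclude good decisions \cite{BEN}.

When the distribution is unknown, the first demand is imposed over an ambiguity set. Bertsimas, Gupta and Kallus \cite{BGK} take the confidence region of a hypothesis test. Chen, Ma and Ji \cite{CMJ} take a credible region $\Theta_\alpha$ in a parametric family $\{\PP_\theta\}$, and require (\ref{ro}) to imply the Bayesian distributionally robust chance constraint (BDRCC)
\[
\inf_{\theta\in\Theta_\alpha}\PP_\theta\big(g(\txi,x)\le0\big)\ge1-\epsilon .
\]
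Their main result \cite[Theorem 3]{CMJ} states that $\Xi=\{B(\theta,\epsilon):\theta\in\Theta_\alpha\}$ does so, provided that
\begin{equation}\label{lin}
\VaR^{\PP_\theta}_\epsilon(v^T\txi)\le v^TB(\theta,\epsilon).
\end{equation}
They then choose $B$ under several assumptions on the dependence among the marginals.

This leaves two issues. First, (\ref{lin}) is restrictive. If it holds for all $v\in\R^d$, then applying it to $\pm v$ for a generic $v$ gives $\PP_\theta(\txi\ne B)\le2\epsilon$. For continuous distributions and $\epsilon<1/2$ it can therefore hold only on a cone such as $v\ge0$, which corresponds to monotone constraints. Second, the theorem addresses only the first demand. A much smaller set might give the same guarantee.

The literature offers partial answers on the second issue. The Conditional Value at Risk (CVaR) gives the tightest approximation among those built from a convex generating function \cite{NS}, but other convex sets can be much smaller than the associated uncertainty set \cite{BB}. Its loss as $\epsilon\to0$ is studied in \cite{DM}. Gupta \cite{Gupta} finds asymptotically near-optimal Bayesian ambiguity sets for constraints that are concave in the ambiguous parameter. The methods in \cite{HHL,WVS} learn a set within a prescribed class of shapes. The closest work is that of Chen and Jiang \cite{CJ}, who rescale each scenario inside the CVaR constraint. Under mild conditions, a scaling adapted to one optimization problem recovers its optimal value, and finding that scaling is NP-hard. We know of no family of sets that has been shown to compete with every valid convex set, in all directions at once and for all distributions.

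We provide such a family and determine its loss. The contributions are as follows.
\begin{itemize}
\item Theorem \ref{main} gives the guarantee of \cite{CMJ} without (\ref{lin}) and without moment assumptions. It also shows that our family matches every valid convex set, up to a relative enlargement $\gamma$ and a factor $O(\gamma^{-1}\ln(2d))$ in the risk level. The factor is the same for any number of joint constraints.
\item Theorem \ref{sort} gives a polynomial-time choice within the family, for a single constraint and a total width criterion.
\item Theorem \ref{lower} shows that the order of the factor is optimal, also for the scaled CVaR constraints of \cite{CJ}.
\item Theorem \ref{marg} treats monotone constraints under unknown dependence. Here the one-scenario scheme of \cite{CMJ}, with a suitable $B$, loses a factor of only $2$, and no choice of $B$ gives a smaller constant.
\end{itemize}

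Several tools come from earlier work. The random-sign argument and the removal of a small event are those of the Nikishin--Maurey factorization theory \cite{Nik,Mau}, in which Cauchy variables are the classical extremal example. Steinhardt, Charikar and Valiant \cite{SCV} use a related minimax argument to prune data in robust statistics. We need a one-sided, finite-dimensional version for several sets at once. The vectors in Theorem \ref{marg} come from the convolution bound of Blanchet, Lam, Liu and Wang \cite{BLLW}, which builds on \cite{EP,ELW}. That bound is known to be exact for $d\le2$, for monotone tail densities and under mutual exclusivity conditions. The factor $2$ for arbitrary marginals appears to be new.

We write $\delta^*(v|U)=\sup_{\xi\in U}v^T\xi$ for the support function and $\omega(v|U)=\delta^*(v|U)+\delta^*(-v|U)$ for the width, which is the support function of $U-U$. Also, $\VaR_\epsilon(Y)=\inf\{t:\PP(Y>t)\le\epsilon\}$. Inequalities between vectors are componentwise, and functions inside an expectation are evaluated at $\txi$.

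Section 2 collects the prerequisites and Section 3 proves the main theorem. Sections 4 and 5 deal with discrete and continuous distributions. Section 6 gives two applications and Section 7 concludes.

\section{Prerequisites}

We work under two assumptions.

\begin{assumption}
The true distribution is $\PP_{\theta^c}$ for some $\theta^c\in\Theta$, where $\{\PP_\theta:\theta\in\Theta\}$ is a family of distributions on $\R^d$. The space $\Theta$ may be infinite-dimensional.
\end{assumption}

\begin{assumption}
The constraint functions $g_1(\cdot,x),\dots,g_J(\cdot,x)$ are finite and concave on $\R^d$ for every $x$.
\end{assumption}

\subsection{Safe uncertainty sets}

\begin{definition}
Sets $U_1,\dots,U_J\subseteq\R^d$ are \emph{$\epsilon$-safe} for $\PP$ if $\PP(\max_jg_j(\txi)>0)\le\epsilon$ whenever each $g_j$ is finite, concave and nonpositive on $U_j$.
\end{definition}

For $J=1$ this is the probabilistic guarantee of \cite{BGK}, and the next lemma is Theorem 1 of that paper.

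\begin{lemma}\label{half}
Nonempty compact convex sets $U_1,\dots,U_J$ are $\epsilon$-safe for $\PP$ if and only if
\[
\PP\big(v_j^T\txi>\delta^*(v_j|U_j)\text{ for some }j\big)\le\epsilon\qquad\forall v_1,\dots,v_J\in\R^d .
\]
\end{lemma}

\begin{proof}
For necessity, take $g_j(\xi)=v_j^T\xi-\delta^*(v_j|U_j)$. For sufficiency, note that $\{g_j>0\}$ is open, convex and disjoint from $U_j$. By separation it lies in $\{\xi:v_j^T\xi>\delta^*(v_j|U_j)\}$ for some $v_j$.
\end{proof}

The Value at Risk need not be convex in $v$, so a smallest safe set need not exist. We will therefore compare our sets with all safe convex sets.

\subsection{Credible regions}

Let $\mathcal S^N$ be a sample of size $N$ and $\PP_{\mathcal S^N}$ the posterior distribution of the parameter. A \emph{credible region} is any measurable $\Theta_\alpha\subseteq\Theta$ with $\PP_{\mathcal S^N}(\Theta_\alpha)\ge1-\alpha$, where $0\le\alpha<1$. We make no normal approximation. We say that sets \emph{imply the BDRCC at level $\epsilon$} if they are $\epsilon$-safe for $\PP_\theta$ for every $\theta\in\Theta_\alpha$.

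\section{Construction of the uncertainty sets}

Fix $\epsilon\in(0,1)$. A \emph{trimming} of $\PP$ at level $\epsilon$ consists of a measurable function $w:\R^d\to[0,1]$ with $\E[w\|\txi\|]<\infty$ and numbers $\beta_1,\dots,\beta_J>0$ such that
\begin{equation}\label{budget}
\E[1-w]+\beta_1+\dots+\beta_J\le\epsilon .
\end{equation}
Every distribution has a trimming, since $w$ can be the indicator of a large ball. The discarded mass $\E[1-w]$ is charged once, however many constraints there are. For $\beta\in\{\beta_1,\dots,\beta_J\}$ define
\[
T(\PP,w,\beta)=\big\{\beta^{-1}\E[q\txi]:\ 0\le q\le w,\ \E[q]=\beta\big\},
\]
where $q$ ranges over measurable functions. This is the CVaR set of the distribution $w\PP/\E[w]$ at level $\beta/\E[w]<1$. It is nonempty, compact and convex, and the Rockafellar--Uryasev formula \cite{RU} gives
\begin{equation}\label{supp}
\delta^*\big(v|T(\PP,w,\beta)\big)=\min_{t\in\R}\big\{t+\beta^{-1}\E[w\,(v^T\txi-t)_+]\big\}.
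\end{equation}

\begin{algo}\label{alg1}
Given a credible region $\Theta_\alpha$ and a level $\epsilon$:
\begin{itemize}
\item For each $\theta\in\Theta_\alpha$, select a trimming $(w_\theta,\beta_{\theta,1},\dots,\beta_{\theta,J})$ of $\PP_\theta$ at level $\epsilon$.
\item Return $\Xi_j=\mathrm{cl\,conv}\bigcup_{\theta\in\Theta_\alpha}T(\PP_\theta,w_\theta,\beta_{\theta,j})$ for $j=1,\dots,J$.
\end{itemize}
\end{algo}

\begin{theorem}\label{main}
Let $0<\gamma\le1$ and $L=4(1+1/\gamma)(2+\ln d)$.
\begin{enumerate}
\item[(i)] For every choice of trimmings, $\Xi_1,\dots,\Xi_J$ imply the BDRCC at level $\epsilon$. Hence, with posterior probability at least $1-\alpha$, every $x$ with $g_j(\cdot,x)\le0$ on $\Xi_j$ for all $j$ satisfies
\[
\PP_{\theta^c}\big(\max_jg_j(\txi,x)\le0\big)\ge1-\epsilon .
\]
This holds simultaneously for all $\epsilon$, $J$, trimmings and constraint functions.
\item[(ii)] Let $U_1,\dots,U_J$ be any nonempty compact convex sets that imply the BDRCC at level $\epsilon/L$. Then the trimmings at level $\epsilon$ can be chosen so that
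\[
\Xi_j\subseteq U_j+\gamma(U_j-U_j),\qquad j=1,\dots,J .
\]
\end{enumerate}
\end{theorem}

If $U_j$ is centrally symmetric, the set on the right is its dilation by $1+2\gamma$ about its centre. The proof uses two lemmas. In both, $U_1,\dots,U_J$ are nonempty compact convex sets that are $\tau$-safe for a single distribution $\PP$, with $\tau>0$. Fix $c_j\in U_j$ and put
\begin{gather*}
K_j=\{u:\omega(u|U_j)\le1\},\qquad f_j(u,\xi)=\big(u^T\xi-\delta^*(u|U_j)\big)_+,\\
G=\bigcap_{j=1}^J\big(c_j+(d+1)(U_j-U_j)\big).
\end{gather*}
Each $K_j$ is convex and symmetric. Since $\delta^*(-u|U_j)\ge-u^Tc_j$, we have
\begin{equation}\label{centre}
u^Tc_j\le\delta^*(u|U_j)\le u^Tc_j+1\qquad\forall u\in K_j .
\end{equation}

\begin{lemma}\label{key}
We have $\PP(G^c)\le2e\tau$. Moreover, let $\mu_j$ be a finitely supported probability measure on $K_j$ for each $j$, and let $s(\xi)=\sum_j\int f_j(u,\xi)\,\mu_j(du)$. Then
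\[
\E\Big[\I_G\frac{s}{1+s}\Big]\le(5+4\ln d)\,\tau .
\]
\end{lemma}

\begin{proof}
Let $V_1,\dots,V_J$ be random vectors independent of $\txi$. For fixed $\xi$, let $\psi(\xi)$ be the probability that $V_j^T\xi>\delta^*(V_j|U_j)$ for some $j$. Lemma \ref{half} and Fubini's theorem give
\begin{equation}\label{fub}
\E[\psi]\le\tau .
\end{equation}
We apply this to three choices of the $V_j$.

\emph{Step 1: points outside $G$.} Suppose first that every $U_j$ has an interior point. Then $K_j$ is a convex body, and we take $V_j$ uniform on it. If $\xi\notin G$, there are $j$ and $u^*\in K_j$ such that $y=\xi-c_j$ satisfies $y^Tu^*>d+1$. The set
\[
\tfrac1{d+1}u^*+\tfrac d{d+1}\{u\in K_j:y^Tu\ge0\}
\]
lies in $\{u\in K_j:y^Tu>1\}$. Its volume is a fraction $\frac12(\frac d{d+1})^d\ge\frac1{2e}$ of the volume of $K_j$. By (\ref{centre}), $\psi\ge1/(2e)$ on $G^c$, so (\ref{fub}) gives $\PP(G^c)\le2e\tau$. In general, add a ball of radius $\eta$ to each $U_j$. The enlarged sets are still $\tau$-safe, and the corresponding sets $G$ decrease to the original one as $\eta\downarrow0$. The bound follows.

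\emph{Step 2: one scale at a time.} For integers $k\ge0$ let
\[
p_k(\xi)=\sum_j\mu_j\{u:f_j(u,\xi)>k\}.
\]
Independent draws $V_j\sim\mu_j$ give $\psi\ge1-e^{-p_0}$. Thus $\E[1-e^{-p_0}]\le\tau$.

For $k\ge1$, draw $u_{j1},\dots,u_{jk}$ from $\mu_j$ and uniform signs $\sigma_{j1},\dots,\sigma_{jk}$, all independently. Put $V_j=k^{-1}\sum_l\sigma_{jl}u_{jl}$, which belongs to $K_j$. Fix $\xi$. With probability at least $1-e^{-kp_k(\xi)}$, some pair $(j,l)$ has $f_j(u_{jl},\xi)>k$, and hence $u_{jl}^T(\xi-c_j)>k$ by (\ref{centre}). Condition on all the vectors $u_{jl}$ and take the first such pair. The two events
\[
\sigma_{jl}=1\qquad\text{and}\qquad\sum_{l'\ne l}\sigma_{jl'}u_{jl'}^T(\xi-c_j)\ge0
\]
are independent, and each has probability at least $1/2$. When both occur, $V_j^T(\xi-c_j)>1$, and so $V_j^T\xi>\delta^*(V_j|U_j)$. Therefore (\ref{fub}) gives $\E[1-e^{-kp_k}]\le4\tau$.

\emph{Step 3: summing the scales.} For $\xi\in G$ and $u\in K_j$, (\ref{centre}) gives $f_j(u,\xi)\le d+1$. Hence $s\le S:=p_0+\dots+p_d$ on $G$. As $p_k$ is nonincreasing in $k$, we have $S\ge p_0$ and $S\ge kp_k$ for $k\le d$. Using $y/(1+y)\le1-e^{-y}$ for $y\ge0$, we obtain on $G$
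\[
\frac s{1+s}\le\frac S{1+S}\le\frac{p_0}{1+p_0}+\sum_{k=1}^d\frac{p_k}{1+kp_k}\le1-e^{-p_0}+\sum_{k=1}^d\frac{1-e^{-kp_k}}k .
\]
By Step 2, the right side has expectation at most $\tau(1+4\sum_{k=1}^d1/k)\le(5+4\ln d)\tau$.
\end{proof}

\begin{lemma}\label{mm}
There are a measurable $w:\R^d\to[0,1]$ that vanishes outside $G$ and numbers $a_1,\dots,a_J\ge0$ such that
\[
\E[1-w]+\gamma^{-1}\sum_ja_j<L\tau\qquad\text{and}\qquad\E[w\,f_j(v,\txi)]\le a_j\,\omega(v|U_j)\quad\forall v\in\R^d,\ \forall j .
\]
\end{lemma}

\begin{proof}
The set $\{w\in L^\infty(\PP):0\le w\le\I_G\}$ is convex and weak$^*$ compact. The tuples $\mu=(\mu_1,\dots,\mu_J)$ of Lemma \ref{key} form a convex set. The function $\Phi(w,\mu)=\E[1-w+ws/\gamma]$ is affine in each argument. It is weak$^*$ continuous in $w$ because $s$ is bounded on $G$. By Fan's minimax theorem \cite{Fan}, $\min_w\sup_\mu\Phi=\sup_\mu\min_w\Phi$.

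For fixed $\mu$ we minimize pointwise. Since $\min(1,s/\gamma)\le(1+1/\gamma)s/(1+s)$, Lemma \ref{key} gives
\[
\min_w\Phi(w,\mu)=\PP(G^c)+\E[\I_G\min(1,s/\gamma)]\le\big(2e+(1+1/\gamma)(5+4\ln d)\big)\tau .
\]
The last quantity is less than $L\tau$, because $2e<3(1+1/\gamma)$. Take a minimax $w$ and set $a_j=\sup_{u\in K_j}\E[wf_j(u,\txi)]$. Then $\sup_\mu\Phi(w,\mu)=\E[1-w]+\gamma^{-1}\sum_ja_j$, which proves the first claim. The second follows because $f_j(\cdot,\xi)$ is positively homogeneous. If $\omega(v|U_j)=0$, all multiples of $v$ lie in $K_j$, so the expectation is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Fix $\theta\in\Theta_\alpha$ and drop it from the notation. Let $g_j$ be finite, concave and nonpositive on $\Xi_j$. Put $A_j=\{g_j>0\}$ and $m_j=\E[w\I_{A_j}]$. Suppose that $m_j\ge\beta_j$. Then $q=\beta_jw\I_{A_j}/m_j$ defines a point of $T(\PP,w,\beta_j)$, and this point is the mean of a distribution concentrated on $A_j$. By Jensen's inequality $g_j$ is positive there, a contradiction. Hence $m_j<\beta_j$, and (\ref{budget}) gives
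\[
\PP\Big(\bigcup_jA_j\Big)\le\E[1-w]+\sum_jm_j\le\epsilon .
\]
The posterior statement holds on the event $\theta^c\in\Theta_\alpha$, which does not depend on any of the other choices.

(ii) Fix $\theta\in\Theta_\alpha$ and apply Lemma \ref{mm} to $\PP_\theta$ with $\tau=\epsilon/L$. Its first inequality is strict, so we can choose $\beta_j>a_j/\gamma$ satisfying (\ref{budget}). As $G$ is bounded, this is a trimming. Taking $t=\delta^*(v|U_j)$ in (\ref{supp}) gives
\[
\delta^*\big(v|T(\PP_\theta,w,\beta_j)\big)\le\delta^*(v|U_j)+\gamma\,\omega(v|U_j)\qquad\forall v\in\R^d .
\]
The right side is the support function of the compact convex set $U_j+\gamma(U_j-U_j)$. This set does not depend on $\theta$, so it contains $\Xi_j$.
\end{proof}

\begin{remark}
Part (ii) covers convex sets produced by any method. If they are $(\epsilon/L)$-safe for $\PP_\theta$ with posterior probability at least $1-\alpha$, then the parameters for which this happens form a credible region, and the theorem applies to it. Part (ii) also covers sets designed with knowledge of $\theta^c$. Suppose that $\int(\sqrt{d\PP_\theta}-\sqrt{d\PP_{\theta^c}})^2\le r^2$ on $\Theta_\alpha$. Then $\sqrt{\PP_\theta(A)}\le\sqrt{\PP_{\theta^c}(A)}+r$ for every event $A$. So sets that are $\tau$-safe for $\PP_{\theta^c}$ qualify as soon as $(\sqrt\tau+r)^2\le\epsilon/L$.
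\end{remark}

\begin{remark}
The usual constructions do not have property (ii). Let $\txi\in\{0,1\}$ equal $1$ with probability $\tau<\epsilon$. Then $U=\{0\}$ is $\tau$-safe, whereas the untrimmed CVaR set is $[0,\tau/\epsilon]$. Hence no finite $L$ works for CVaR sets. For a standard normal vector, the ball whose radius is the $(1-\tau)$-quantile is $\tau$-safe. The box of marginal $(1-\epsilon/d)$-quantiles used in \cite{BGK} fits in a bounded dilation of this ball only if $\tau$ is exponentially small in $d$.
\end{remark}

\section{The BDRCC with discrete reference distributions}

The trimming in Theorem \ref{main}(ii) depends on the competing sets. We now compute one trimming that competes in size with all of them, for $J=1$. Let $\mathcal V=-\mathcal V$ be a finite set of directions, for example the gradients of candidate constraints and their negatives. We measure size by the total width
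\[
W(U)=\sum_{v\in\mathcal V}\delta^*(v|U)=\tfrac12\sum_{v\in\mathcal V}\omega(v|U).
\]
Let $\QQ$ be a distribution on points $r_1,\dots,r_n$, which may depend on the data. Let $\varrho<\sqrt\epsilon$ satisfy
\begin{equation}\label{rad}
\big|\sqrt{\PP_\theta(H)}-\sqrt{\QQ(H)}\big|\le\varrho\quad\text{for all }\theta\in\Theta_\alpha\text{ and all open halfspaces }H .
\end{equation}

\begin{algo}\label{alg2}
Put $\beta=(\sqrt\epsilon-\varrho)^2/2$.
\begin{itemize}
\item Compute $t(v)=\VaR_\beta^{\QQ}(v^T\txi)$ for $v\in\mathcal V$.
\item Give each point $r_i$ the score $\hat s(r_i)=\sum_{v\in\mathcal V}(v^Tr_i-t(v))_+$.
\item Remove $\QQ$-mass $\beta$ in decreasing order of score, splitting the last atom if necessary. Let $\hat w(r_i)$ be the fraction of atom $i$ that remains.
\item Return the polytope $\hat\Xi=T(\QQ,\hat w,\beta)$.
\end{itemize}
\end{algo}

The algorithm takes $O(|\mathcal V|\,n(d+\log n))$ arithmetic operations. By (\ref{supp}), a constraint $\delta^*(v|\hat\Xi)\le b$ is described by $O(n)$ linear inequalities.

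\begin{theorem}\label{sort}
The set $\hat\Xi$ implies the BDRCC at level $\epsilon$. Let $\gamma$ and $L$ be as in Theorem \ref{main}, and suppose that $L(\sqrt\tau+\varrho)^2\le\beta$. Then
\[
W(\hat\Xi)\le(1+2\gamma)\,W(U)
\]
for every nonempty compact convex set $U$ that is $\tau$-safe for at least one $\PP_\theta$ with $\theta\in\Theta_\alpha$. In particular, if $\varrho^2\le\epsilon/(16L)$, one can take $\tau=\epsilon/(16L)$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}(i), applied to $\QQ$ alone, $\hat\Xi$ is $2\beta$-safe for $\QQ$. By Lemma \ref{half} and (\ref{rad}), it is safe for each $\PP_\theta$, $\theta\in\Theta_\alpha$, at level $(\sqrt{2\beta}+\varrho)^2=\epsilon$.

In the same way, $U$ is $(\beta/L)$-safe for $\QQ$. Write $h(v)=\delta^*(v|U)$ and take expectations under $\QQ$. Lemma \ref{mm} gives $w$ with
\[
\E[1-w]\le\beta,\qquad\E[w(v^T\txi-h(v))_+]\le\gamma\beta\,\omega(v|U).
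\]
Since $\QQ(v^T\txi>h(v))\le\beta$, we have $t(v)\le h(v)$. We also have $\QQ(v^T\txi>t(v))\le\beta$, and $(y-t)_+\le(y-h)_++(h-t)\I_{\{y>t\}}$ whenever $t\le h$. It follows that
\[
t(v)+\beta^{-1}\E[w(v^T\txi-t(v))_+]\le h(v)+\gamma\,\omega(v|U).
\]
The function $\hat w$ minimizes $\E[w'\hat s]$ over all $w'$ with values in $[0,1]$ and $\E[1-w']\le\beta$. Summing over $\mathcal V$ and using (\ref{supp}), we get
\[
W(\hat\Xi)\le\sum_{v\in\mathcal V}t(v)+\beta^{-1}\E[\hat w\hat s]\le\sum_{v\in\mathcal V}t(v)+\beta^{-1}\E[w\hat s]\le(1+2\gamma)W(U).
\]
Under the final condition of the theorem, $L(\sqrt\tau+\varrho)^2\le\epsilon/4\le\beta$.
\end{proof}

For $\alpha<1/2$, any two credible regions intersect. The comparison then includes every compact convex set that is $\tau$-safe with posterior probability at least $1-\alpha$.

\begin{example}
Let the support $\{r_1,\dots,r_n\}$ be known and the prior be Dirichlet. The posterior is Dirichlet with parameters summing to some $\kappa\ge N$. Take its mean $\bar\theta$ as $\QQ$. The square of the left side of (\ref{rad}) is at most
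\[
\sum_i\big(\sqrt{\theta_i}-\sqrt{\bar\theta_i}\big)^2\le\sum_i(\theta_i-\bar\theta_i)^2/\bar\theta_i .
\]
The last sum has posterior mean $(n-1)/(\kappa+1)$. By Markov's inequality, (\ref{rad}) holds on a credible region with $\varrho^2=(n-1)/(\alpha(N+1))$.
\end{example}

\section{The BDRCC with continuous and general distributions}

\subsection{Independent marginals: the logarithm is necessary}

We prove the lower bound for a wider class of sets. Let $\lambda\ge0$ be measurable, with $\E[\lambda(1+\|\txi\|)]<\infty$ and $\PP(\lambda=0)<\epsilon$. Define
\[
Z_\epsilon(\lambda)=\big\{\E[q\lambda\txi]/\E[q\lambda]:\ 0\le q\le1,\ \E[q]=\epsilon\big\}.
\]
An affine function $g$ is nonpositive on $Z_\epsilon(\lambda)$ exactly when the CVaR of $\lambda(\txi)g(\txi)$ at level $\epsilon$ is nonpositive. This is the scaled constraint of \cite{CJ}.

If $(w,\beta)$ is a trimming at level $\epsilon$ with $J=1$, then $Z_\epsilon(w)\subseteq T(\PP,w,\beta)$. Indeed, $\E[q]=\epsilon$ implies $\E[qw]\ge\beta$, so $\beta qw/\E[qw]$ is feasible in the definition of $T$. The next theorem therefore applies to Algorithm \ref{alg1} with a single parameter value.

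\begin{theorem}\label{lower}
Let $0<\epsilon\le1/4$, $0<\gamma\le1$ and $\ell\ge1$. There are a distribution on $\R^d$ with independent identically distributed components, and an $(\epsilon/\ell)$-safe cube $U$, such that $Z_\epsilon(\lambda)\subseteq U+\gamma(U-U)$ for some $\lambda$ only if
\[
\ell\ge\frac1{12\gamma}\ln\frac{\gamma d}{256}.
\]
\end{theorem}

For $\gamma\ge d^{-1/2}$ and large $d$, this matches $L$ up to an absolute constant.

\begin{proof}
Put $\tau=\epsilon/\ell$, $a=\cot(\pi\tau)$ and $p=1/(2-2\tau)$. Then $1\le a\le\ell/(\pi\epsilon)$ and $1/2\le p\le2/3$. Let $C_1,\dots,C_d$ be independent standard Cauchy variables, so that $\PP(C_i>a)=\tau$. Independently for each $i$, set $\txi_i=a$ with probability $1-p$. Otherwise, set $\txi_i=C_i$ if $|C_i|>a$, and $\txi_i=-a$ if $|C_i|\le a$.

Since $1-p=p(1-2\tau)$, the variable $\txi_i$ is symmetric. Also $|\txi_i|\ge a$, and
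\begin{equation}\label{tail}
\frac1{8t}\le\PP(\txi_i>t)=\frac p\pi\arctan\frac1t\le\frac1{4t},\qquad t\ge a .
\end{equation}

\emph{The cube $U=[-a,a]^d$ is $\tau$-safe.} By symmetry and independence, it suffices to check Lemma \ref{half} for $v\ge0$. Condition on the set $I$ of indices for which the second alternative was selected. Then
\[
v^T\txi-a\|v\|_1\le\sum_{i\in I}v_i(C_i-a).
\]
A convex combination of independent standard Cauchy variables is standard Cauchy. So the right side is positive with probability at most $\tau$.

\emph{A consequence of the inclusion.} Suppose that $Z_\epsilon(\lambda)\subseteq[-b,b]^d$, where $b=(1+2\gamma)a\le\ell/\epsilon$. Choose $\lambda_0$ with $\PP(\lambda<\lambda_0)\le2\epsilon\le\PP(\lambda\le\lambda_0)$. Then $\lambda_0>0$. Put $D=\{\lambda\ge\lambda_0\}$.

Since $|\txi_i|\ge a$, there is a fixed sign $\sigma_i$ for which $A_i=\{\lambda\le\lambda_0,\ \sigma_i\txi_i\ge a\}$ has probability at least $\epsilon$. The event $F_i=D\cap\{\sigma_i\txi_i>b\}$ has probability at most $\tau\le\epsilon$. Hence $q=\I_{F_i}+c\,\I_{A_i\setminus F_i}$ has mean $\epsilon$ for some $c\in[0,1]$. The inclusion gives
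\[
0\ge\E[q\lambda(\sigma_i\txi_i-b)]\ge\lambda_0\E[\I_D(\sigma_i\txi_i-b)_+]-\lambda_0(b-a)\epsilon .
\]
Therefore
\begin{equation}\label{up}
\E[\I_D(\sigma_i\txi_i-b)_+]\le2\gamma a\epsilon\le2\gamma\ell/\pi,\qquad i=1,\dots,d .
\end{equation}

\emph{Averaging over the coordinates.} Put $M=d/(256\epsilon)$, $Y_i=\min\{(\sigma_i\txi_i-b)_+,M\}$ and $Y=d^{-1}\sum_iY_i$. Integrating (\ref{tail}) gives
\[
\E[Y_i]\ge\tfrac18\ln(1+M/b)\ge\tfrac18\ln\Big(1+\frac d{256\ell}\Big),\qquad\E[Y_i^2]\le M/2 .
\]
The $Y_i$ are independent, so $\mathrm{Var}(Y)\le1/(512\epsilon)$. Moreover, $\PP(D)\ge1/2$ and $\mathrm{Var}(\I_D)\le2\epsilon$. The Cauchy--Schwarz inequality yields
\[
\E[\I_DY]=\PP(D)\E[Y]+\mathrm{Cov}(\I_D,Y)\ge\tfrac1{16}\ln\Big(1+\frac d{256\ell}\Big)-\tfrac1{16}.
\]
Together with (\ref{up}), this gives $\ln(1+d/(256\ell))\le1+11z$, where $z=\gamma\ell$. Thus $\gamma d/256\le ze^{1+11z}\le e^{12z}$, as claimed.
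\end{proof}

\subsection{General marginals: the factor is two}

In this subsection $\theta$ specifies only the marginals, which are arbitrary, and the dependence is unknown. A set is \emph{marginally $\epsilon$-safe} if every finite, concave, nondecreasing $g$ that is nonpositive on it satisfies $\PP(g(\txi)>0)\le\epsilon$, for every $\PP$ whose marginals are given by some $\theta\in\Theta_\alpha$. This is the natural setting for (\ref{lin}) with $v\ge0$.

Let $\varphi_{\theta,i}(z)=\VaR_z(\txi_i)$, a nonincreasing function of $z\in(0,1)$. For positive numbers $\beta=(\beta_0,\dots,\beta_d)$ with sum $\epsilon$, define the vector $R(\theta,\beta)$ by
\[
R_i(\theta,\beta)=\frac1{\beta_0}\int_{\beta_i}^{\beta_i+\beta_0}\varphi_{\theta,i}(z)\,dz .
\]
Let $\mathcal B(\theta,\epsilon)$ be the convex hull of these vectors. The marginal CVaR vector of \cite{CMJ} and the marginal quantile vector of \cite{BGK} are the limiting cases $\beta_0\to\epsilon$ and $\beta_0\to0$.

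\begin{theorem}\label{marg}
\begin{enumerate}
\item[(i)] For any choice of $B(\theta)\in\mathcal B(\theta,\epsilon)$, the set $\Xi=\{B(\theta):\theta\in\Theta_\alpha\}$ is marginally $\epsilon$-safe.
\item[(ii)] Let $U$ be nonempty, compact, convex and marginally $\tau$-safe, with $\tau<\epsilon/2$. Then each $B(\theta)\in\mathcal B(\theta,\epsilon)$ can be chosen below a point of $U$. Hence every nondecreasing constraint that holds on $U$ also holds on $\Xi$.
\item[(iii)] For all $d\ge2$ and $0<\tau\le1/2$, there are fixed marginals and a marginally $\tau$-safe polytope $U$ with the following property. If $B$ is any vector below a point of $U$ and $\{B\}$ is marginally $\epsilon$-safe, then $\epsilon\ge2(1-1/d)\tau$.
\end{enumerate}
\end{theorem}

Part (i) is essentially the convolution bound of \cite{BLLW}, and we include its short proof. Part (ii) rests on a rounding lemma. It combines the usual split into large and small items from bin covering with the opposite ordering used for matrix rearrangement, for which see \cite{CY}.

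\begin{lemma}\label{round}
Let $a_{i,1}\ge\dots\ge a_{i,2m}$ for $i=1,\dots,d$, and let $t\in\R$. Suppose that
\begin{equation}\label{hyp}
\sum_{i=1}^d\ \sum_{l=k_i+1}^{k_i+2m-k}a_{i,l}\ge(2m-k)\,t
\end{equation}
for all integers $k_1,\dots,k_d\ge0$ with $k:=\sum_ik_i<m$. Then there are permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,m\}$ such that $\sum_ia_{i,\pi_i(l)}\ge t$ for every $l\le m$.
\end{lemma}

\begin{proof}
We must form $m$ groups of sum at least $t$, each using one of the first $m$ entries of every sequence. Subtract $a_{i,m}$ from sequence $i$, and subtract $\sum_ia_{i,m}$ from $t$. This changes neither the hypothesis nor the conclusion. Now $a_{i,l}\ge0$ for $l\le m$, and $a_{i,l}\le0$ for $l\ge m$. We may assume that $t>0$.

Call an entry \emph{large} if it is at least $t$. Let $k_i$ be the number of large entries in sequence $i$, and let $k=\sum_ik_i$. If $k\ge m$, give every group one large entry and complete the groups arbitrarily.

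Suppose that $k<m$, and put $n=m-k$. Give $k$ groups one large entry each. Complete these groups with the entries $a_{i,l}$, $k_i+n<l\le m$, of which sequence $i$ has exactly the required number $k-k_i$. The other $n$ groups share the entries with $k_i<l\le k_i+n$, all of which lie in $[0,t)$. Put $z_i=a_{i,k_i+n}\ge0$. If $\sum_iz_i\ge t$, any assignment of the shared entries works.

Otherwise, consider the terms of (\ref{hyp}) with $l>k_i+n$. In sequence $i$, at most $k$ of them are positive, and each is at most $z_i$. These terms thus add up to at most $kt$. So the shared entries add up to at least $(2m-k)t-kt=2nt$.

Assign the shared entries one sequence at a time, in the order opposite to that of the current group sums. If two sums differ by at most $t$ before a step, the same holds after it. This is because the larger sum receives the smaller entry, and the two entries differ by less than $t$. At the end, the largest of the $n$ sums is at least $2t$. Hence all of them are at least $t$.
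\end{proof}

\begin{proof}[Proof of Theorem \ref{marg}]
In (i) and (ii) we fix $\theta$ and drop it from the notation.

(i) Any joint distribution with the given marginals can be realized as $\txi_i=\varphi_i(Z_i)$, with each $Z_i$ uniform on $(0,1)$. Let $v\ge0$ and $R=R(\beta)$, and suppose that $\PP(v^T\txi>v^TR)>\epsilon$. Then
\[
A=\{v^T\txi>v^TR\}\cap\{Z_i>\beta_i\text{ for all }i\}
\]
has probability greater than $\beta_0$. Given $A$, the variable $Z_i$ has a density that is at most $1/\beta_0$ and vanishes on $(0,\beta_i]$. As $\varphi_i$ is nonincreasing, $\E[\txi_i|A]\le R_i$. This contradicts $v^T\txi>v^TR$ on $A$. Hence $\VaR_\epsilon(v^T\txi)\le v^TR$.

By linearity the same bound holds for every $B\in\mathcal B(\theta,\epsilon)$. Now let $g$ be concave and nondecreasing with $g(B)\le0$. A supergradient $v$ of $g$ at $B$ is nonnegative, and $\{g>0\}\subseteq\{\xi:v^T\xi>v^TB\}$. This proves (i).

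(ii) Put $\eta=\epsilon/(2m+d)$ and $\zeta=m\eta$, with $m$ so large that $\zeta>\tau$. Let $\mathcal R$ be the finite set of vectors $R(\beta)$ with
\[
\beta_i=(k_i+1)\eta,\qquad\beta_0=(2m-k)\eta,
\]
where the $k_i\ge0$ are integers and $k=\sum_ik_i<m$. These $\beta$ have sum $\epsilon$.

Fix $v\ge0$. Put $t=\min_{R\in\mathcal R}v^TR$ and $a_{i,l}=v_i\varphi_i(l\eta)$. Since $\varphi_i\le\varphi_i(l\eta)$ on $[l\eta,(l+1)\eta]$, condition (\ref{hyp}) holds. Take the permutations given by Lemma \ref{round}, and let $Z$ be uniform on $(0,1)$. Define
\[
Z_i=\begin{cases}Z+(\pi_i(l)-l)\eta&\text{if }(l-1)\eta<Z\le l\eta,\ 1\le l\le m,\\ Z&\text{if }Z>\zeta .\end{cases}
\]
Each $Z_i$ is uniform, so $\txi_i=\varphi_i(Z_i)$ has the prescribed marginal. In the first case $v^T\txi\ge\sum_ia_{i,\pi_i(l)}\ge t$. Consequently,
\begin{equation}\label{coup}
\PP\Big(v^T\txi\ge\min_{R\in\mathcal R}v^TR\Big)\ge\zeta>\tau .
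\end{equation}
On the other hand, $\PP(v^T\txi>\delta^*(v|U))\le\tau$ by the safety of $U$. Therefore
\[
\min_{R\in\mathcal R}v^TR\le\delta^*(v|U)\qquad\forall v\ge0 .
\]
If the polytope $\mathrm{conv}\,\mathcal R$ were disjoint from the closed convex set $U-\R_+^d$, a strictly separating vector would be nonnegative and would violate this inequality. So the two sets meet, and any common point can serve as $B(\theta)$.

(iii) Let each $\txi_i$ be Bernoulli with mean $p=2\tau/d$, and let $U=\{\xi\ge0:\sum_i\xi_i\le1\}$. Under any dependence, $\PP(\txi\notin U)=\PP(\sum_i\txi_i\ge2)\le dp/2=\tau$. Thus $U$ is marginally $\tau$-safe.

Let $B\le u\in U$, and let $I$ consist of all indices except one at which $u$ is largest. Then $\sum_{i\in I}B_i\le1-1/d<1$. The function $g(\xi)=\sum_{i\in I}(\xi_i-B_i)$ is nondecreasing and vanishes at $B$. Since $dp\le1$, the events $\{\txi_i=1\}$ can be made disjoint. In that case $\PP(g(\txi)>0)\ge(d-1)p=2(1-1/d)\tau$.
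\end{proof}

\subsection{Copula-based dependence}

The copula results of \cite{CMJ} assume a lower bound $C\ge C_l$ on the copula. We show that a bound no stronger than the independence copula $\Pi(u)=\prod_iu_i$ leaves the conclusion almost unchanged.

\begin{corollary}
Theorem \ref{marg}(ii) remains true if $U$ is required to be safe only for joint distributions with a copula $C\ge\Pi$, provided that $\tau<\frac\epsilon2(1-\frac\epsilon2)$.
\end{corollary}

\begin{proof}
Choose $m$ so that $\zeta(1-\zeta)>\tau$. With probability $1-\zeta$ use the vector $(Z_i)$ constructed above, and otherwise take $Z_1=\dots=Z_d=Z$. The probability in (\ref{coup}) is now at least $\zeta(1-\zeta)$. It remains to show that the distribution function of $(1-Z_i)_i$ is at least $\Pi$, that is,
\[
\PP(Z_i<b_i\text{ for some }i)\le1-\prod_i(1-b_i)\qquad\forall b\in[0,1]^d .
\]
Let $b_1$ be the largest entry, and put $y=\min\{(\zeta-b_1)_+,\ \sum_{i\ge2}b_i\}$. In the original construction the event on the left has probability at most $\max(b_1,\zeta)$, and also at most $\sum_ib_i$. So the left side for the mixture is at most $b_1+(1-\zeta)y$. The right side is at least
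\[
b_1+(1-b_1)(1-e^{-y})\ge b_1+(1-b_1)\frac y{1+y}.
\]
If $y>0$, then $(1-\zeta)(1+y)\le1-\zeta+y\le1-b_1$, and the inequality follows. If $y=0$, it is immediate.
\end{proof}

\section{Applications}

\subsection{Portfolio selection}

Let $\txi$ be the vector of asset losses and $x\ge0$ a portfolio. Write $\overline V_\epsilon(x)$ for the supremum of $\VaR_\epsilon(x^T\txi)$ over all credible marginals and all dependence structures. The proof of Theorem \ref{marg}(i) and inequality (\ref{coup}) give
\[
\overline V_\epsilon(x)\ \le\ \sup_{\theta\in\Theta_\alpha}\ \inf_{\beta}\ x^TR(\theta,\beta)\ \le\ \overline V_\tau(x)\qquad\forall x\ge0,\ \ 0<\tau<\epsilon/2 .
\]
A portfolio that minimizes the middle term thus has worst-case Value at Risk at level $\epsilon$ no larger than the optimal value of the exact problem at any level below $\epsilon/2$. For a single $\theta$ and $x=(1,\dots,1)$, the middle term is the convolution bound of \cite{BLLW}, taken over positive $\beta$. That bound therefore loses at most a factor $2$ in the risk level, whatever the marginals and the number of summands.

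\subsection{Queue}

In a single-server queue, the waiting time of customer $J+1$ has the form $\max(0,v_1^T\txi,\dots,v_J^T\txi)$, where $\txi$ collects the service and interarrival times. In \cite{BGK,CMJ} it is bounded by dividing the whole risk budget among the $J$ linear functions. Algorithm \ref{alg1} gives the bound $\max(0,\max_j\delta^*(v_j|\Xi_j))$ on its $(1-\epsilon)$-quantile, with posterior probability at least $1-\alpha$. By Theorem \ref{main}(ii), for any compact convex sets $U_j$ that jointly imply the BDRCC at level $\epsilon/L$, some trimming makes this bound at most
\[
\max\Big(0,\ \max_j\big\{\delta^*(v_j|U_j)+\gamma\,\omega(v_j|U_j)\big\}\Big).
\]
The sets $U_j$ need not come from a union bound. As $d=2J$ here, $L$ grows only logarithmically with the number of customers.

\section{Conclusion}

Trimmed CVaR sets imply the BDRCC for every model, and they match every valid convex set up to a small enlargement and a logarithmic factor in the risk level. The logarithm cannot be removed by scaling the scenarios. For monotone constraints under unknown dependence, one scenario per parameter is enough and the factor is $2$.

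The trimming in Theorem \ref{main}(ii) comes from a minimax argument. We have given an efficient choice only for a single constraint, a total width criterion and a sufficiently concentrated posterior. Efficient choices for joint constraints and for large credible regions remain to be found.

\end{document}
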